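# The Cost of Energy Discrepancy: An Inverse Theorem and a Universal Perturbation

Claude

*Autonomous unpublished manuscript*

## Abstract

Energy discrepancy trains an energy-based model by comparing the energy of each data point with the energies of $M$ perturbed copies. Which perturbation should be used, and how large must $M$ be for the loss to come close to maximum likelihood? We study both questions for every data distribution and every additive perturbation, on $\mathbb R^d$ and on discrete groups such as $\{0,1\}^d$. The governing quantity is the *doubling* $\sigma$ of the data, which measures how much more spread out the sum of two data points is than a single one. If the data themselves serve as noise, then $e^{O(\sigma+1)}$ contrastive samples retain any fixed fraction of the Fisher information, up to a small additive error. Our main result is the converse: if any perturbation retains a constant fraction with $M$ samples, then $\sigma\le(\log M)^{6+o(1)}$. The bound is independent of the dimension and needs no regularity of the data or the noise. Hence one tuning-free perturbation is optimal for every distribution, up to a quasi-polynomial overhead in $M$. Such an overhead is necessary, as the exponent $6$ cannot be lowered below $2$.

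## 1 Introduction

Energy-based models (EBMs) describe a density $p\propto\exp(-U)$ without its normalising constant. Maximum likelihood estimation for these models usually requires Markov chain Monte Carlo. Score matching (Hyvärinen, 2005) avoids sampling, but it is nearsighted: it barely reacts when mass moves between separated modes.

Schröder et al. (2023a) introduced energy discrepancy (ED) to avoid both difficulties. The loss adds noise to a data point and evaluates the energy at $M$ contrastive samples around the result. They proved that the exact Gaussian ED approaches the negative log-likelihood as the noise grows, and that the sampled loss approaches the exact one for sufficiently large $M$. These limits compete, because more noise requires more contrastive samples. Their experiments succeed in two dimensions and in learned latent spaces, but not directly on continuous images. They leave the choice of noise open, naming Laplace and anisotropic Gaussian noise as candidates.

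This raises a question about the method as a whole. *For which data distributions does there exist a noise that makes ED both cheap and statistically close to maximum likelihood, and how can that noise be found?* Calculations for particular noise families cannot answer it, since a good noise could be multimodal, singular, or tailored to hidden structure in the data.

We show that the answer is a quantity from additive combinatorics. For the uniform distribution on a set $A$, it is a robust version of $\log(|A+A|/|A|)$.

The paper makes three contributions. 1) We prove an inverse theorem: if some additive noise is efficient with $M$ contrastive samples, then the doubling of the data is polylogarithmic in $M$. 2) We show that small doubling suffices, with other data points as the noise. This determines the optimal $\log M$ up to a polynomial, for every distribution. 3) We show that a polynomial slack is unavoidable, and derive consequences for mixtures, data near a manifold and binary data.

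## 2 Training with Energy Discrepancy

Let $G$ be $\mathbb R^d$ with Lebesgue measure, or a countable abelian group with counting measure. Let $p$ be a probability density on $G$, which may vanish, and let the noise law $q$ be any probability measure on $G$. For independent $X\sim p$ and $\xi_0,\dots,\xi_M\sim q$, the loss is

$$
\mathcal L_{q,M}(U)=\mathbb E\log\Big(\frac1M+\frac1M\sum_{l=1}^M \exp\big(U(X)-U(X+\xi_0-\xi_l)\big)\Big).
$$

For Gaussian $q$, this is the $w$-stabilised loss of Schröder et al. (2023a) with $w=1$, the value used in their main experiments. Bernoulli noise on $\mathbb F_2^d$ gives their binary version. Only samples of $q$ are needed.

This loss is a conditional likelihood, as in ranking noise-contrastive estimation (Ma and Collins, 2018). Let $J$ be independent and uniform on $\{0,\dots,M\}$, and set

$$
O=(X+\xi_J,\ \xi_0,\dots,\xi_M).
$$

Given $O=(y,\xi_0,\dots,\xi_M)$, the probability that $J=l$ is proportional to $p(y-\xi_l)$. Thus $\mathcal L_{q,M}(U)+\log M$ is the cross-entropy for predicting $J$ from $O$, and $U^*=-\log p$ minimises it.

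Consider the model $U^*+\theta h$ with bounded $h$. At $\theta=0$, the second derivative of the loss and the variance of the sampled first derivative both equal

$$
\mathcal F_{q,M}(h):=\mathbb E\operatorname{Var}\big(h(X)\mid O\big).
$$

With one set of contrastive samples per data point, the ED estimator of $\theta$ therefore has asymptotic variance $1/\mathcal F_{q,M}(h)$. Maximum likelihood has asymptotic variance $1/\operatorname{Var}_p(h)$. Nearsightedness means that $\mathcal F_{q,M}(h)\ll\operatorname{Var}_p(h)$ for some $h$, such as the indicator of a mode.

**Definition 1 (Efficiency).** The pair $(q,M)$ is *$(\gamma,\varepsilon)$-efficient* for $p$ if

$$
\mathcal F_{q,M}(h)\ge\gamma\operatorname{Var}_p(h)-\varepsilon\qquad\text{for all measurable }h:G\to[0,1].
$$

The tolerance $\varepsilon$ lets the loss ignore regions of very small probability.

## 3 Doubling and the Number of Contrastive Samples

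**Definition 2 (Doubling).** For independent $X,X'\sim p$ and $\varepsilon\in(0,1)$, let $\sigma_\varepsilon(p)$ be the least $s\ge0$ such that

$$
\mathbb P\Big(\log\frac{p(X)}{(p*p)(X+X')}>s\Big)\le\varepsilon .
$$

When the entropies are finite, the logarithm has mean $H(X+X')-H(X)$, the entropic doubling of Ruzsa (2009) and Tao (2010). If $p$ is uniform on $A$, then $\sigma_\varepsilon(p)\le\log(|A+A|/(\varepsilon|A|))$. Invertible affine maps leave $\sigma_\varepsilon$ unchanged.

### 3.1 The data as their own noise

Write $p^{*j}$ for the law of a sum of $j$ independent data points.

**Theorem 1.** *Let $j\ge1$ and $\varepsilon\in(0,\frac12]$. If $M\ge\varepsilon^{-2}(e^{\sigma_\varepsilon(p)}/\varepsilon)^j$, then $(p^{*j},M)$ is $(\frac j{j+1},\,5j\varepsilon)$-efficient for $p$.*

The proof is in Appendix A.1. For $j=1$, the contrastive samples of $x$ are $x+x_0-x_l$, where $x_0,\dots,x_M$ are other data points. There is no noise scale to tune.

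One can draw these points from a held-out pool. For fixed $h$ and $M$, the quantity $\mathcal F_{q,M}(h)$ is the mean of a bounded function of the noise draws, so it converges to its population value as the pool grows. The pool can be a vanishing fraction of the data.

### 3.2 An inverse theorem

Our main result says that no other noise can do much better.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $\gamma\in(0,1]$, $\varepsilon\in(0,\frac12]$ and $K=1+\log(M+1)$. If $(q,M)$ is $(\gamma,\gamma\varepsilon/32)$-efficient for $p$, for some noise law $q$, then*

$$
\sigma_\varepsilon(p)\le\frac{C}{\gamma^{20}\varepsilon^{4}}\,K^6\log^6\frac K{\gamma\varepsilon}.
$$

The proof occupies Appendices A.2–A.6. Combining the two theorems gives the following.

**Corollary 1.** *Fix $\gamma,\varepsilon\in(0,\frac12]$. Let $M^*$ be the least $M$ for which some noise is $(\gamma,\gamma\varepsilon/32)$-efficient for $p$. Then*

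$$
c_{\gamma,\varepsilon}\,\frac{\sigma_\varepsilon(p)^{1/6}}{\log(2+\sigma_\varepsilon(p))}\ \le\ \log(M^*+1)\ \le\ \sigma_{\gamma\varepsilon/160}(p)+C_{\gamma,\varepsilon},
$$

*with positive constants that do not depend on $G$ or $p$. Moreover, for every $j\ge1$, the noise $p^{*j}$ is $(\frac j{j+1},5j\varepsilon)$-efficient with $\exp(C_{\gamma,\varepsilon}\,j\,K^6\log^6(2K))$ contrastive samples, where $K=1+\log(M^*+1)$.*

Thus a noise designed with full knowledge of $p$ has at most a quasi-polynomial advantage over data noise, after adjusting the tolerance.

**Idea of the proof.** The loss defines a Markov chain in which a data point and a noise vector exchange content while their sum stays fixed. Efficiency is a spectral gap for this chain. One could run the chain until it mixes, paying about $\log M$ in entropy per step. However, the mixing time depends on the size of the space, so this gives no useful bound. Only functions that carry a small amount of information are forgotten in a time independent of that size.

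We therefore pass a sequence of noise vectors through the chain and study the outputs one at a time. We show that a typical output can be detected in the sum of all inputs and an *unrelated* data point almost as well as an input can. It follows that some exchange loses almost no information about this sum. That exchange is nearly reversible, and the spectral gap turns near reversibility into near independence. This splits a smoothed data point into two nearly independent summands: a data point, and a remainder almost as spread out as the whole. Small doubling follows.

### 3.3 The polynomial slack is necessary

**Theorem 3.** *Let $\ell\ge2$ be an integer.*

1. *There is a distribution with $\sigma_\varepsilon\le\ell\log2$ for all $\varepsilon$, for which every $(\gamma,\gamma/8)$-efficient pair has $M\ge\gamma2^{\ell}/8$.*
2. *There is a distribution $p$ with $\sigma_{1/2}(p)\ge\ell^2\log 2$ that has a $(\frac1{10},0)$-efficient pair with $M=4^{\ell+1}$. For data noise, it satisfies $\mathcal F_{p,M}(h)\le2^{-\ell}+M2^{-\ell^2}$ for all $M$ and all $h:G\to[0,1]$.*

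The first example attains the upper bound of Corollary 1. The second shows that the exponent in Theorem 2 is at least $2$, and that data noise can require a quasi-polynomial overhead. Both are constructed in Appendix B.1.

## 4 Case Studies

The calculations for this section are in Appendix B.2.

**Separated modes.** Let $p$ be a mixture of $\ell$ translates of a density $g$, with arbitrary weights and locations. For $\varepsilon<\frac13$,

$$
\sigma_{3\varepsilon}(p)\le\sigma_\varepsilon(g)+2\log(\ell/\varepsilon).\tag{1}
$$

Data noise therefore resolves the mixture weights at a cost independent of the separation. Standard noises do not. For the uniform law on $[0,1]\cup[b,b+1]$ with $b\ge2$, Gaussian or Laplace noise of any scale gives $\mathcal F_{q,M}(1_{[0,1]})\le M/(2b-2)$.

**Data near a manifold.** Schröder et al. (2023a) attribute the failure of ED on images to concentration near a manifold. Thinness alone is harmless for data noise: by affine invariance, a thin box costs the same as a cube. Curvature can be an obstruction. The unit circle in $\mathbb R^2$, blurred by a Gaussian of width $\tau$, has $\sigma_{1/2}\ge\log(1/\tau)-O(1)$. By Theorem 2, the required $M$ diverges as $\tau\to0$ for every choice of additive noise.

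**Binary data.** Let $p$ be uniform on $A\subseteq\mathbb F_2^d$, fix $\gamma$, and suppose that some pair $(q,M)$ is $(\gamma,\gamma/64)$-efficient. Then there is an affine subspace $H$ with

$$
|H|\le|A|\qquad\text{and}\qquad|A\cap H|\ge\exp\big(-C_\gamma K^6\log^6(2K)\big)\,|A|.\tag{2}
$$

So cheap and efficient ED on binary data requires linear structure in the data.

## 5 Related Work

**Energy discrepancy and contrastive losses.** Schröder et al. (2023b, 2024) develop perturbations for discrete and mixed data. The case $M=1$ is a form of conditional noise-contrastive estimation (Ceylan and Gutmann, 2018). Olmin et al. (2024) identify ranking and conditional losses with one-step contrastive divergence. Chehab et al. (2022) optimise the noise in ordinary noise-contrastive estimation, and Lee et al. (2022) prove that Gaussian noise can be exponentially inefficient there. In that setting the noise density must be evaluated, which rules out the unknown data distribution as noise.

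**Efficiency and Markov chains.** Koehler et al. (2023) and Qin and Risteski (2024) relate the efficiency of score matching to Poincaré inequalities. The chain behind ED is the star-shaped multiproposal sampler of Tjelmeland (2004). The closest bounds are due to Pozza and Zanella (2024). They show that $M$ proposals improve the spectral gap by at most a factor $M$. For Gaussian proposals and well-conditioned log-concave targets, they show that the gain is at most polylogarithmic. Theorem 2 addresses the inverse question for Tjelmeland's sampler: it recovers structure in an arbitrary target from a gap under arbitrary increments. Differences of samples were used as proposals by ter Braak (2006).

**Inverse theorems for sums.** Freiman-type theorems, including the polynomial Freiman–Ruzsa theorem of Gowers et al. (2025), assume small doubling. Here it is the conclusion. The asymmetric Balog–Szemerédi–Gowers theorem (Tao and Vu, 2006, Section 2.6) also compares a large set with a much smaller one. It finds structure at the scale of the smaller set, with a loss that depends on the ratio of their sizes. Our spectral hypothesis gives structure at the scale of the data, with no such loss.

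**Borrowed techniques.** Theorem 1 combines the maximal correlation bound of Dembo et al. (2001) with the truncation argument of Chatterjee and Diaconis (2018). The proof of Theorem 2 uses monotonicity of entropy increments (Kaimanovich and Vershik, 1983), and chain-rule arguments like those in correlation rounding (Raghavendra and Tan, 2012).

## 6 Discussion and Outlook

Up to a polynomial in the exponent, the number of contrastive samples that ED needs is a property of the data alone. It is achieved by perturbing data with data.

**Limitations:** The results concern additive noise and $w=1$. Efficiency is required in all bounded directions, as is appropriate for flexible models; a small parametric family may be cheaper to fit. If contrastive samples are redrawn many times, $\mathcal F_{q,M}$ is still the curvature of the loss, but the estimator's variance can be smaller than $1/\mathcal F_{q,M}$. The lower bound is structural, and its constants are not meant for numerical use.

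**Outlook:** The optimal exponent in Theorem 2 lies between $2$ and $6$, and we have not determined it. Corollary 1 also suggests small doubling as a criterion for choosing the latent space in which an energy is trained.

## References

- C. Ceylan and M. U. Gutmann. Conditional noise-contrastive estimation of unnormalised models. *ICML*, 2018.
- S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Ann. Appl. Probab.*, 2018.
- O. Chehab, A. Gramfort and A. Hyvärinen. The optimal noise in noise-contrastive learning is not what you think. arXiv:2203.01110, 2022.
- A. Dembo, A. Kagan and L. A. Shepp. Remarks on the maximum correlation coefficient. *Bernoulli*, 2001.
- W. T. Gowers, B. Green, F. Manners and T. Tao. On a conjecture of Marton. *Ann. of Math.*, 2025.
- A. Hyvärinen. Estimation of non-normalized statistical models by score matching. *JMLR*, 2005.
- V. A. Kaimanovich and A. M. Vershik. Random walks on discrete groups: boundary and entropy. *Ann. Probab.*, 1983.
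- F. Koehler, A. Heckett and A. Risteski. Statistical efficiency of score matching: the view from isoperimetry. *ICLR*, 2023.
- G. F. Lawler and A. D. Sokal. Bounds on the $L^2$ spectrum for Markov chains and Markov processes. *Trans. AMS*, 1988.
- H. Lee, C. Pabbaraju, A. Sevekari and A. Risteski. Pitfalls of Gaussians as a noise distribution in NCE. arXiv:2210.00189, 2022.
- Z. Ma and M. Collins. Noise contrastive estimation and negative sampling for conditional models. *EMNLP*, 2018.
- A. Olmin, J. Lindqvist, L. Svensson and F. Lindsten. On the connection between noise-contrastive estimation and contrastive divergence. arXiv:2402.16688, 2024.
- F. Pozza and G. Zanella. On the fundamental limitations of multiproposal Markov chain Monte Carlo algorithms. arXiv:2410.23174, 2024.
- Y. Qin and A. Risteski. Fit like you sample: sample-efficient generalized score matching from fast mixing diffusions. *COLT*, 2024.
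- P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.
- I. Z. Ruzsa. Sumsets and entropy. *Random Structures Algorithms*, 2009.
- T. Schröder, Z. Ou, J. N. Lim, Y. Li, S. J. Vollmer and A. B. Duncan. Energy discrepancies: a score-independent loss for energy-based models. *NeurIPS*, 2023a. arXiv:2307.06431.
- T. Schröder, Z. Ou, Y. Li and A. B. Duncan. Training discrete energy-based models with energy discrepancy. arXiv:2307.07595, 2023b.
- T. Schröder, Z. Ou, Y. Li and A. B. Duncan. Energy-based modelling for discrete and mixed data via heat equations on structured spaces. arXiv:2412.01019, 2024.
- T. Tao. Sumset and inverse sumset theory for Shannon entropy. *Combin. Probab. Comput.*, 2010.
- T. Tao and V. Vu. *Additive Combinatorics*. Cambridge University Press, 2006.
- C. J. F. ter Braak. A Markov chain Monte Carlo version of the genetic algorithm Differential Evolution. *Stat. Comput.*, 2006.
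- H. Tjelmeland. Using all Metropolis–Hastings proposals to estimate mean values. Technical report, NTNU, 2004.

# Appendix

## A Proofs and Derivations

Constants in $\lesssim$ and $O(\cdot)$ are absolute. We write $I$ for mutual information and TV for total variation distance. For random variables $A,B$, let $L(A;B)$ be the density of their joint law with respect to the product of their marginals, evaluated at $(A,B)$.

**Lemma 1.**

*(a) If $Z$ has density $f$ and $g$ is a probability density, then $\mathbb P(g(Z)>\lambda f(Z))\le1/\lambda$.*

*(b) If $A\to B\to B'$ is a Markov chain, then $\mathbb P(L(A;B')>\lambda')\le\mathbb P(L(A;B)>\lambda)+\lambda/\lambda'$.*

*Proof.* Part (a) is Markov's inequality. For (b), the set where the density for $(A,B')$ exceeds $\lambda'$ has product measure at most $1/\lambda'$. On $\{L(A;B)\le\lambda\}$, the law of $(A,B,B')$ is at most $\lambda$ times the product of the laws of $A$ and $(B,B')$. ∎

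### A.1 Proof of Theorem 1

Let $q=p^{*j}$ and $Y=X+\xi_J$. Then $(X,Y)$ has the law of $(X_0,S_j)$, where $S_i=X_0+\dots+X_i$ and the $X_i\sim p$ are independent. By symmetry,

$$
\mathbb E[h(X_0)\mid S_j]=\mathbb E\Big[\frac1{j+1}\sum_{i=0}^jh(X_i)\,\Big|\,S_j\Big],
$$

which has variance at most $\operatorname{Var}_p(h)/(j+1)$. Put $g=h(X)-\mathbb E[h(X)\mid Y]$. Since $|g|\le1$,

$$
\mathcal F_{q,M}(h)=\mathbb E\operatorname{Var}(h(X)\mid Y)-\mathbb E\big(\mathbb E[g\mid O]\big)^2\ge\frac j{j+1}\operatorname{Var}_p(h)-\mathbb E\big|\mathbb E[g\mid O]\big|.
$$

Let $\mathbb E_0$ denote expectation over independent $y\sim p*q$ and $\xi_0,\dots,\xi_M\sim q$. Set $\omega_l=p(y-\xi_l)/(p*q)(y)$ and $g_l=h(y-\xi_l)-\mathbb E[h(X)\mid Y=y]$. The law of $O$ has density $\frac1{M+1}\sum_l\omega_l$ with respect to this product law. Hence

$$
\mathbb E\big|\mathbb E[g\mid O]\big|=\mathbb E_0\Big|\frac1{M+1}\sum_{l=0}^M\omega_lg_l\Big|.
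$$

Given $y$, the summands are independent and centred, and each $\omega_l$ has mean one. Split each summand according to whether $\omega_l\le\lambda$, and centre both parts. Bounding the first average in $L^2$ and the second in $L^1$ gives

$$
\mathbb E\big|\mathbb E[g\mid O]\big|\le\sqrt{\frac\lambda{M+1}}+2\,\mathbb P\Big(\frac{p(X_0)}{p^{*(j+1)}(S_j)}>\lambda\Big).
$$

The last ratio equals $\prod_{i=1}^jL(X_i;S_i)$. Apply Lemma 1(b) to $X_i\to X_0+X_i\to S_i$. Each factor exceeds $e^{\sigma_\varepsilon}/\varepsilon$ with probability at most $2\varepsilon$. With $\lambda=(e^{\sigma_\varepsilon}/\varepsilon)^j$, the total error is at most $\varepsilon+4j\varepsilon\le5j\varepsilon$. ∎

### A.2 The Swap Chain and Reduction to a Spectral Gap

A *swap* acts on a pair $(x,\xi)$. Put $\xi^{(0)}=\xi$, draw $\xi^{(1)},\dots,\xi^{(M)}\sim q$, and choose $l\in\{0,\dots,M\}$ with probability proportional to $p(x+\xi-\xi^{(l)})$. The result is

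$$
(\tilde x,\tilde\xi)=(x+\xi-\xi^{(l)},\ \xi^{(l)}).
$$

We call $\xi$ the *input* and $\tilde\xi$ the *output*. Equivalently, one forms $O$ by shuffling the list, and then redraws the pair from its conditional law given $O$. This description gives three properties.

* **(S1)** A swap preserves $x+\xi$ and is reversible with respect to $p\otimes q$. In stationarity, the old and new positions in the shuffled list are exchangeable given $O$.
* **(S2)** Given $(x,\xi)$, the law of $\tilde\xi$ is at most $\delta_\xi+Mq$. Moreover, $p(x)\,\mathbb P(l\ne0\mid x,\xi)\le M\,(p*q)(x+\xi)$.
* **(S3)** With a fresh input $\xi\sim q$, the transition $x\mapsto\tilde x$ is a $p$-reversible, positive semidefinite Markov operator $P$, and $\langle h,h-Ph\rangle_{L^2(p)}=\mathcal F_{q,M}(h)$.

Let $Q$ be the law of the difference of two independent draws from $q$, and put $\kappa=(\delta_0+MQ)/(M+1)$. By (S2), from any starting point,

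$$
\text{the law of the displacement after $j$ steps of $P$ is at most }e^{jK}\kappa^{*j}.\tag{3}
$$

We first remove the tolerance by discarding a small set.

**Lemma 2.** *Under the hypothesis of Theorem 2, there is a set $B$ with $p(B)\ge1-\varepsilon/4$ such that $(q,M)$ is $(\gamma^2/128,0)$-efficient for $p_B=p1_B/p(B)$.*

*Proof.* Write $\Phi(S,T)=\mathbb P(X\in S,\tilde X\in T)$ for a stationary step, so that $\mathcal F_{q,M}(1_S)=\Phi(S,S^c)$. Call $S$ *sticky* if $p(S)\le\frac34$ and $\Phi(S,S^c)\le\gamma p(S)/8$. For a sticky set, efficiency gives

$$
\gamma p(S)/4-\gamma\varepsilon/32\le\gamma p(S)/8,
$$

so $p(S)\le\varepsilon/4$. The empty set is sticky, and so is an increasing countable union of sticky sets. Hence some sticky set $S$ is maximal up to null sets. Put $B=S^c$.

Let $T\subset B$ with $0<p(T)\le p(B)/2$. The set $S\cup T$ has measure at most $\frac34$ and is not sticky. Its outflow is at most $\Phi(S,S^c)+\Phi(T,B\setminus T)$. Therefore $\Phi(T,B\setminus T)>\gamma p(T)/8$.

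With $a_T(y)=\sum_{l=0}^M(p1_T)(y-\xi_l)$, we have

$$
\Phi(T,T')=\frac1{M+1}\,\mathbb E\int\frac{a_T\,a_{T'}}{a_G}\,\mathrm dy .
$$

For $T,T'\subset B$, passing from $p$ to $p_B$ replaces $a_G$ by the smaller $a_B$ and divides by $p(B)$. So the chain for $p_B$ has conductance at least $\gamma/8$. Cheeger's inequality (Lawler and Sokal, 1988) states that the spectral gap is at least half the squared conductance. ∎

Both $X$ and $X'$ lie in $B$ with probability at least $1-\varepsilon/2$, and $p*p\ge p(B)^2\,p_B*p_B$. Thus $\sigma_\varepsilon(p)\le\sigma_{\varepsilon/2}(p_B)+\log2$. Theorem 2 now follows from the next result, applied to $p_B$.

**Proposition 1.** *If $(q,M)$ is $(\gamma,0)$-efficient for $p$ and $\varepsilon\in(0,\frac12]$, then $\sigma_\varepsilon(p)\lesssim\gamma^{-10}\varepsilon^{-4}K^6\log^6(K/(\gamma\varepsilon))$.*

We assume its hypothesis for the rest of Appendix A. The gap will be used in two forms:

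$$
\|P^jh-\mathbb E_ph\|_{L^2(p)}\le e^{-\gamma j}\sqrt{\operatorname{Var}_p(h)},\qquad\mathbb E|h(X)-h(\tilde X)|\ge\gamma\,\|h-\mathbb E_ph\|_{L^1(p)}.\tag{4}
$$

The first follows from (S3). For the second, apply efficiency to the indicators of the level sets of $h$ and integrate over levels. This gives the lower bound $\gamma\,\mathbb E|h(X)-h(X')|$, and Jensen's inequality finishes the argument.

Fix the parameters

$$
n=\frac K{\gamma\varepsilon}\ge2,\qquad\delta=\gamma^2\varepsilon^2\ge n^{-2},\qquad\beta=n^{-20}.
$$

### A.3 Trimming the Noise and Choosing a Scale

The noise may take values that almost never produce an exchange. We replace these by zero. Let $s(\xi)$ be the probability that $l\neq0$ in a swap with input $\xi$ and $x\sim p$. Define

$$
\eta(\xi)=\xi\ \text{ if }s(\xi)\ge\beta,\qquad\eta(\xi)=0\ \text{ otherwise}.
$$

The swaps themselves are unchanged. By (S1), a stationary swap satisfies

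$$
\mathbb P\big(X+\eta(\xi)\ne\tilde X+\eta(\tilde\xi)\big)\le2\beta .\tag{5}
$$

Take independent $X\sim p$ and $\xi_1,\xi_2,\ldots\sim q$. Write $\eta_i=\eta(\xi_i)$ and $N_t=\eta_1+\dots+\eta_t$. Let $\mu_t$ be the density of $X+N_t$, with $\mu_0=p$. Given $X+N_t=y$, the variable $\xi_1$ has density

$$
r_{t,y}(\xi)=\frac{\mu_{t-1}(y-\eta(\xi))}{\mu_t(y)}
$$

with respect to $q$. Set $r_{t,y}=1$ if $\mu_t(y)\in\{0,\infty\}$. Define

$$
L_t=L(\xi_1;X+N_t),\qquad k_t=I(\xi_1;X+N_t)=\mathbb E\log L_t .
$$

By data processing, $k_t$ is nonincreasing.

**Lemma 3.** *There is an integer $R$ with $(K+\log\frac1\beta)/\gamma\le R\lesssim K\log n/\gamma$ such that, for all $t\ge1$,*

$$
\mathbb P(\log L_t>R)\lesssim\beta,\qquad\mathbb E(\log L_t-R)_+\lesssim R\beta .
$$

*In particular, $k_1\lesssim R$.*

*Proof.* Fix $\xi$ with $s=s(\xi)\ge\beta$, and let $f(x)=\mathbb P(l\ne0\mid x,\xi)$. This function has mean $s$ and variance at most $s$ under $p$. By reversibility, $j$ steps of $P$ take the measure with density $pf$ to the measure with density $pP^jf$. By (S2) and (3), for almost every $x$,

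$$
p(x)\,P^jf(x)\le e^{(j+1)K}\,(p*q*\kappa^{*j})(x+\xi).
$$

By (4) and Chebyshev's inequality, $P^jf(X)\ge s/2$ except with probability $4e^{-2\gamma j}/\beta$.

If instead $s(\xi)<\beta$, then $p(X)=p(X+\eta(\xi))$. So the probability density $\nu=\frac12(p+p*q*\kappa^{*j})$ satisfies

$$
p(X)\le4\beta^{-1}e^{(j+1)K}\nu(X+\eta_1)
$$

except with probability $4e^{-2\gamma j}/\beta$.

We have $L_1=p(X)/\mu_1(X+\eta_1)$. Use Lemma 1(a) to replace $\nu$ by $e^j\mu_1$, and Lemma 1(b) to pass from $L_1$ to $L_t$. This yields

$$
\mathbb P\big(L_t>4\beta^{-1}e^{(j+1)K+2j}\big)\le4e^{-2\gamma j}/\beta+2e^{-j}.
$$

For $j\ge j_0:=\lceil\gamma^{-1}\log\frac1\beta\rceil$, it follows that $\mathbb P(\log L_t>7Kj)\le6e^{-\gamma j}$. Take $R=\lceil7Kj_0\rceil$ and sum this tail. ∎

Put $m=\lceil R^3/\delta\rceil$. The sequence $k_t$ decreases by $O(R)$ in total. Checking $t=m,3m,5m,\dots$, we find a value with

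$$
m\le t\lesssim R^5/\delta^2,\qquad k_{t-m+1}-k_{t+m}\le\delta/R .\tag{6}
$$

Fix this $t$ and write $r_y=r_{t,y}$. Since $R\lesssim n^2$, the choice of $\beta$ gives

$$
mR\beta\lesssim\delta,\qquad t\beta\lesssim\varepsilon .\tag{7}
$$

### A.4 Outputs Remain Detectable When the Data Point Is Replaced

Take independent $X_0\sim p$ and $\xi_1,\dots,\xi_t\sim q$. For $i=1,\dots,m$ in turn, swap $(X_{i-1},\xi_i)$ to $(X_i,\tilde\xi_i)$. We call this the *main sweep* and write $\tilde\eta_i=\eta(\tilde\xi_i)$. By (S1), for every $i\le m$,

$$
(X_i,\tilde\xi_1,\dots,\tilde\xi_i,\xi_{i+1},\dots,\xi_t)\sim p\otimes q^{\otimes t}.\tag{8}
$$

Let $X\sim p$ be independent of all these variables, and put $V=X+N_t$. Each input has mutual information $k_t$ with $V$. The central lemma says that the outputs have almost as much.

**Lemma 4.** $\displaystyle\frac1m\sum_{i=1}^mI(\tilde\xi_i;V)\ge k_t-O(\delta)$.

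*Proof.* Define

$$
Y=X_m+\sum_{i\le m}\tilde\eta_i+\sum_{m<i\le t}\eta_i .
$$

By (8), $(\tilde\xi_{1:m},Y)$ has the same law as $(\xi_{1:m},V)$. By (5), $Y=X_0+N_t$ except with probability $2m\beta$. We will transfer the information from $Y$ to $V$.

Run a *side sweep* of $R$ swaps from $X_0$, with fresh inputs and fresh randomness. Let $X^\circ$ be its end point, and let $S$ and $\tilde S$ be the sums of its trimmed inputs and outputs. Put

$$
\Delta=X^\circ-X_0,\qquad V^\circ=X^\circ+N_t .
$$

Then $Y+\Delta=V^\circ$ except with probability $2m\beta$.

**Step 1: $\Delta$ says little about a typical output.** Let $\rho_i$ be the law of $\tilde\xi_i$ given $(Y,\Delta)$. By (3), $I(\Delta;\tilde\xi_{1:m},Y)\le RK$. By the chain rule and (6),

$$
I(\tilde\xi_{1:m};Y)=\sum_{i=0}^{m-1}k_{t-i}\le mk_t+m\delta/R .
$$

Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies. Since the outputs are independent,

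$$
\sum_{i=1}^m\mathbb E\,\mathrm{KL}(\rho_i\,\|\,r_Yq)\le I(\tilde\xi_{1:m};\Delta\mid Y)+I(\tilde\xi_{1:m};Y)-mk_t\le RK+\frac{m\delta}R\le\frac{2m\delta}R .\tag{9}
$$

**Step 2: shifting by $\Delta$ barely changes the posterior.** Let $d_H^2(f,g)=\int(\sqrt f-\sqrt g)^2\,\mathrm dq$. For probability densities, this is at most the relative entropy. If $Z\sim\mu_t$ and $Z'$ is an independent copy of $N_R$, then

$$
\mathbb E\,d_H^2(r_Z,\ r_{t+R,Z+Z'})\le k_t-k_{t+R}\le\delta/R .
$$

Both $(X_0+N_t,S)$ and $(V^\circ,\tilde S)$ have the law of $(Z,Z')$. For the second pair, this holds because the end point and outputs of the side sweep have law $p\otimes q^{\otimes R}$ and are independent of $\xi_{1:t}$.

By (5), the two pairs have the same sum except with probability $2R\beta$. The triangle inequality and (7) give

$$
\mathbb E\,d_H^2(r_Y,r_{Y+\Delta})\lesssim\delta/R+m\beta\lesssim\delta/R .\tag{10}
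$$

**Step 3: a bounded test function.** Put $\psi_y=\min(r_y,e^R)+e^{-R}$. Then

$$
-R\le\log\psi_y\le R+1,\qquad\int\psi_y\,\mathrm dq\le1+\beta,\qquad d_H(\psi_y,\psi_{y'})\le d_H(r_y,r_{y'}).
$$

Lemma 3 gives

$$
\mathbb E\|\psi_Y-r_Y\|_{L^1(q)}\lesssim\beta,\qquad\mathbb E\log\psi_Y(\tilde\xi_i)\ge k_t-O(R\beta).\tag{11}
$$

Let $D=\log(\psi_Y/\psi_{Y+\Delta})$ and $b=3R$, so that $|D|\le b$. The Gibbs variational inequality, together with $\log u\le u-1$, gives

$$
\int D\,\mathrm d\rho_i\le b\,\mathrm{KL}(\rho_i\,\|\,r_Yq)+b\int(e^{D/b}-1)\,r_Y\,\mathrm dq .
$$

For $b\ge1$ and $|u|\le b$, we have

$$
e^{u/b}-1\le\frac{1-e^{-u}}b+C\,(1-e^{-u/2})^2
$$

with an absolute constant $C$. For $|u|\le1$ this follows by Taylor expansion. For $u\ge1$ the left side is at most $e-1$. For $u\le-1$ the left side is negative and $e^{-u}\lesssim(1-e^{-u/2})^2$.

Replace $r_Y$ by $\psi_Y$ in the last integral and apply this inequality:

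$$
\int(e^{D/b}-1)\,r_Y\,\mathrm dq\le2\|\psi_Y-r_Y\|_{L^1(q)}+\frac1b\int(\psi_Y-\psi_{Y+\Delta})\,\mathrm dq+C\,d_H^2(r_Y,r_{Y+\Delta}).
$$

The middle term has expectation $O(m\beta)$, because the laws of $Y$ and $Y+\Delta$ are within $2m\beta$ in TV. By (7) and (9)–(11), $\frac1m\sum_i\mathbb E\,D(\tilde\xi_i)\le O(\delta)$. Use (11) again, and replace $Y+\Delta$ by $V^\circ$ at a cost of $O(mR\beta)$. We obtain

$$
\frac1m\sum_{i=1}^m\mathbb E\log\psi_{V^\circ}(\tilde\xi_i)\ge k_t-O(\delta).\tag{12}
$$

**Step 4: the side sweep forgets each single output.** Fix $i$ and let $T=(\xi_{1:t},\tilde\xi_i)$. By (S2), the pair $(X_0,T)$ has a density $f(x,T)\le M+1$ with respect to $p\otimes\lambda$, where

$$
\lambda(\mathrm d\xi_{1:t},\mathrm d\tilde\xi)=q^{\otimes t}(\mathrm d\xi_{1:t})\,\frac{(\delta_{\xi_i}+Mq)(\mathrm d\tilde\xi)}{M+1}.
$$

The side sweep is independent of $T$ given $X_0$. By reversibility, $(X^\circ,T)$ has density $P^Rf(\cdot,T)$, whereas $(X,T)$ has density $\mathbb E_pf(\cdot,T)$. By (4), their TV distance is at most $e^{K-\gamma R}\le\beta$. Hence (12) also holds with $V$ in place of $V^\circ$.

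Finally, $\tilde\xi_i\sim q$, so the variational formula for relative entropy gives

$$
I(\tilde\xi_i;V)\ge\mathbb E\log\psi_V(\tilde\xi_i)-\log(1+\beta).\qquad∎
$$

### A.5 A Nearly Independent Decomposition

**Lemma 5.** *There are an integer $0\le s\le t$ and a coupling of $Z\sim p$ and $V_*\sim\mu_s$ such that $W=V_*-Z$ satisfies*

$$
I(Z;V_*)\lesssim mR,\qquad\mathrm{TV}\big(\mathrm{law}(Z,W),\ p\otimes\mathrm{law}(W)\big)\lesssim\varepsilon .
$$

*Proof.* In the main sweep, define for $0\le i\le m$

$$
V_i=V-\sum_{i<l\le m}\eta_l\sim\mu_{t-m+i},\qquad a_i=I(X_i;V_i).
$$

Then $a_0=0$. Since $X_i$ and $V_i$ are independent given $\xi_{1:i}$, we have $a_i\le I(\xi_{1:i};V_i)\le ik_1\lesssim mR$.

**Step 1: some swap loses little information.** The input $\xi_i$ is independent of $(X_{i-1},V_{i-1})$, and $V_i=V_{i-1}+\eta_i$. Therefore

$$
I(X_{i-1},\xi_i;V_i)=k_{t-m+i}+a_{i-1}.
$$

By (8), $X_i$ and $\tilde\xi_i$ are independent. Also, $V-V_i$ is independent of $(\tilde\xi_i,V_i)$. Therefore

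$$
I(X_i,\tilde\xi_i;V_i)\ge a_i+I(\tilde\xi_i;V_i)\ge a_i+I(\tilde\xi_i;V).
$$

Subtract and average over $i$. The terms $a_{i-1}-a_i$ telescope to $-a_m\le0$. By (6) and Lemma 4, some $i$ satisfies

$$
I(A;V_i)-I(\tilde A;V_i)\lesssim\delta,\qquad\text{where }A=(X_{i-1},\xi_i),\quad\tilde A=(X_i,\tilde\xi_i).
$$

**Step 2: this swap is nearly reversible.** Let $O$ be its intermediate observation. The variables $V_i\to A\to O\to\tilde A$ form a Markov chain, so

$$
I(A;V_i\mid O)=I(A;V_i)-I(O;V_i)\lesssim\delta .
$$

Given $O$, the variable $\tilde A$ is independent of $(A,V_i)$ and has the same law as $A$. By Pinsker's inequality, the law of $(A,\tilde A,V_i)$ is within $O(\sqrt\delta)$ of the law under which all three are independent given $O$. That law is symmetric in $A$ and $\tilde A$.

Take $Z=X_{i-1}$ and $V_*=V_{i-1}$. Then $W=V_i-(X_{i-1}+\eta_i)$. By (5), this equals $V_i-(X_i+\tilde\eta_i)$ except with probability $2\beta$. Consequently,

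$$
\mathrm{TV}\big(\mathrm{law}(Z,X_i,W),\ \mathrm{law}(X_i,Z,W)\big)\lesssim\sqrt\delta .\tag{13}
$$

**Step 3: near reversibility gives near independence.** Let $f_w$ be the density, with respect to $p$, of $Z$ given $W=w$. It exists because $W$ contains the independent summand $X$.

Given $(Z,W)$, the point $X_i$ has law $P(Z,\cdot)$. Thus the two laws in (13) have densities $f_w(x)$ and $f_w(\tilde x)$ with respect to $p(\mathrm dx)P(x,\mathrm d\tilde x)\,\mathrm{law}(W)(\mathrm dw)$. The second inequality in (4) now gives

$$
\mathbb E\|f_W-1\|_{L^1(p)}\lesssim\sqrt\delta/\gamma=\varepsilon .\qquad∎
$$

### A.6 Proof of Proposition 1

Take $Z,V_*,W$ and $s$ from Lemma 5, and let $X',X''\sim p$ be fresh. Write $\approx$ for TV distance $O(\varepsilon)$ between laws. Two applications of Lemma 5 give

$$
(Z,\ V_*+X'')\approx(X',\ W+X'+X'')\approx(X',\ V_*+X').\tag{14}
$$

Let $\nu=\mu_s*p$ and $\Lambda=mR/\varepsilon$, and define

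$$
E=\{(x,v):\mu_s(v-x)>e^{\Lambda}\nu(v)\}.
$$

For every $v$, Markov's inequality shows that the section of $E$ has $p$-measure at most $e^{-\Lambda}$. Data processing for relative entropy therefore gives

$$
\mathbb P\big((Z,V_*+X'')\in E\big)\le\frac{I(Z;V_*+X'')+\log2}\Lambda\lesssim\varepsilon .
$$

By (14), $\mu_s(V_*)\le e^\Lambda\nu(V_*+X')$ except with probability $O(\varepsilon)$. This statement depends only on the law of the independent pair $(V_*,X')$. Hence, for independent $X$, $X'$ and $N_s$,

$$
\mu_s(X+N_s)\le e^\Lambda\,\nu(X+X'+N_s)\tag{15}
$$

except with probability $O(\varepsilon)$.

It remains to remove the noise from both sides. We have

$$
\frac{p(X)}{\mu_s(X+N_s)}=\prod_{i=1}^s\frac{\mu_{i-1}(X+N_{i-1})}{\mu_i(X+N_i)},
$$

and the $i$-th factor has the law of $L_i$. By Lemma 3 and (7), the product is at most $e^{tR}$ except with probability $O(\varepsilon)$. By Lemma 1(a), applied conditionally on $N_s$,

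$$
\nu(X+X'+N_s)\le\varepsilon^{-1}(p*p)(X+X')
$$

except with probability $\varepsilon$. Combining these bounds with (15) and (6), we find that with probability $1-O(\varepsilon)$,

$$
\log\frac{p(X)}{(p*p)(X+X')}\le tR+\frac{mR}\varepsilon+\log\frac1\varepsilon\lesssim\frac{R^6}{\delta^2}\lesssim\frac{K^6\log^6n}{\gamma^{10}\varepsilon^4}.
$$

Replacing $\varepsilon$ by a small absolute multiple of itself proves Proposition 1, and with it Theorem 2. ∎

## B Examples

A candidate $x+z$ is selected with probability at most $p(x+z)/(p(x)+p(x+z))$. With $Q$ as in Appendix A.2, this gives

$$
\mathcal F_{q,M}(h)\le\frac M2\iint\min\{p(x),p(x+z)\}\,\big(h(x+z)-h(x)\big)^2\,\mathrm dx\,Q(\mathrm dz).\tag{16}
$$

This is a special case of the comparison in Pozza and Zanella (2024, Theorem 1).

### B.1 Proof of Theorem 3

**Part 1.** Let $p$ be uniform on the set $A$ of the $N=2^\ell$ basis vectors of $\mathbb F_2^N$. Since $(p*p)(X+X')\ge N^{-2}$, we have $\sigma_\varepsilon\le\log N$. For $z\ne0$, we have $|A\cap(A+z)|\le2$. Let $h$ indicate half of $A$. Then (16) gives $\mathcal F_{q,M}(h)\le M/N$, while $\operatorname{Var}_p(h)=\frac14$. Efficiency forces $M\ge\gamma N/8$.

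**Part 2.** Let $x,y$ be independent uniform $2\ell\times\ell$ matrices over $\mathbb F_2$, and let $p$ be the law of

$$
(x,\ y,\ x^\top y,\ 0,\ 0)\in\mathbb F_2^{2\ell\times\ell}\times\mathbb F_2^{2\ell\times\ell}\times\mathbb F_2^{\ell\times\ell}\times\mathbb F_2^\ell\times\mathbb F_2 .
$$

*Doubling.* Condition on $x+x'=\bar x$ and $y+y'=\bar y$. The third coordinate of $X+X'$ is

$$
x^\top\bar y+\bar x^\top y+\bar x^\top\bar y .
$$

This is uniform whenever $\bar y$ has rank $\ell$, an event of probability at least $1-2^{-\ell}$. On that event, $p(X)/(p*p)(X+X')=2^{\ell^2}$, which proves the bound on $\sigma_{1/2}$. On the same event, each contrastive sample from data noise lies in the support of $p$ with probability $2^{-\ell^2}$. A union bound gives the stated bound on $\mathcal F_{p,M}$.

*A better noise.* Draw $v\in\mathbb F_2^{2\ell}$ and $a,b\in\mathbb F_2^\ell$ uniformly and independently. With equal probability, set

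$$
\xi=(va^\top,\ 0,\ ab^\top,\ a,\ 0)\qquad\text{or}\qquad\xi=(0,\ va^\top,\ ba^\top,\ a,\ 1).
$$

Suppose that $\xi$ has the first form; the other case is symmetric. A candidate $X+\xi-\xi'$ lies in the support exactly when $\xi'$ has the same form, $a'=a$, and either $a=0$ or $b-b'=y^\top(v-v')$. This has probability at least $2^{-2\ell-1}$. Conditionally on it, $u=v-v'$ is uniform.

With $M=4^{\ell+1}$, some candidate lies in the support with probability at least $1-e^{-2}$. Since $p$ is uniform on its support, the swap then selects a candidate with probability at least $\frac12$. Hence $P\ge0.4\,P_0$ entrywise, where $P_0$ adds $ua^\top$ to $x$ or to $y$, with $u$ and $a$ uniform.

The characters indexed by pairs of matrices $(\Theta,\Theta')$ diagonalise $P_0$. Their eigenvalues are $\frac12(2^{-\operatorname{rank}\Theta}+2^{-\operatorname{rank}\Theta'})$. So $P_0$ has gap $\frac14$, and $P$ has gap at least $\frac1{10}$. ∎

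### B.2 Calculations for the Case Studies

**Separated modes.** Write $p=\sum_a\pi_ag(\cdot-c_a)$, $X=c_a+Z$ and $X'=c_{a'}+Z'$, where $Z,Z'\sim g$. The posterior probability $\pi_ag(Z)/p(X)$ of the true label is below $\varepsilon/\ell$ with probability at most $\varepsilon$. The same holds for $\pi_{a'}$. Since $(p*p)(X+X')\ge\pi_a\pi_{a'}(g*g)(Z+Z')$, inequality (1) follows.

For Gaussian or Laplace noise on $\mathbb R$, the law $Q$ is symmetric and unimodal. Its density on $\{|z|\ge b-1\}$ is therefore at most $1/(2b-2)$. For the two intervals, only $b-1\le|z|\le b+1$ contributes to (16), and the inner integral is at most $\frac12$. This gives the stated bound.

**The circle.** The sum of two independent uniform points on the circle has a density in $\mathbb R^2$. Its Gaussian blurrings are uniformly integrable, so $(p*p)(X+X')=O(1)$ with probability at least $0.9$, uniformly in $\tau\le1$. The law $p$ puts mass $0.95$ on a set of area $O(\tau)$, so $p(X)\gtrsim1/\tau$ with probability at least $0.9$. Hence $\sigma_{1/2}\ge\log(1/\tau)-O(1)$.

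**Binary data.** Put $s=\sigma_{1/2}(p)$. The number of solutions of $a_1+a_2=a_3+a_4$ in $A$ is

$$
|A|^4\,\mathbb E\,(p*p)(X+X')\ge\tfrac12e^{-s}|A|^3 .
$$

The Balog–Szemerédi–Gowers theorem (Tao and Vu, 2006, Section 2.5) gives $A'\subseteq A$ with $|A'|\ge|A|/D$ and $|A'+A'|\le D|A'|$, where $D=e^{O(s+1)}$. By Gowers et al. (2025, Theorem 1.2), such a set is covered by at most $2D^{12}$ cosets of a subspace of size at most $|A'|$. Choose the coset that meets $A'$ most, and bound $s$ by Theorem 2 with $\varepsilon=\frac12$. This proves (2).
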